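# The All Profitable Switches Algorithm Makes $\Theta(2^n/n)$ Steps on Worst-Case Completely Unimodal Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The paper determines, up to a constant factor, the worst-case number of steps of the All Profitable Switches Algorithm (APSA) on completely unimodal pseudo-boolean functions of $n$ variables. We construct functions that force $\Omega(2^n/n)$ steps, matching the upper bound of Mansour and Singh. The worst case remains $\Theta(2^n/n)$ when the number of steps is averaged over all starting points. The hidden constant is very small, and the functions are not claimed to arise from games or Markov decision processes.

**Contents**

1. Introduction
2. Completely Unimodal Basics
3. The Algorithm and Its Bounds
4. Generating CUPBFs from Certificates
5. Words and Schedules
6. APSA-Extremal Instances

## 1 Introduction

A real function on the boolean hypercube is *completely unimodal* if each face contains exactly one local maximum (Hammer, Simeone, Liebling & De Werra 1988, Williamson Hoke 1988). Such functions, called CUPBFs, model the structure used by strategy improvement in games and Markov decision processes with binary choices. Their edge orientations are the acyclic unique sink orientations of Szabó & Welzl (2001).

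This paper is about the *All Profitable Switches Algorithm* (APSA), which flips at once every coordinate whose flip alone would be an improvement. It is also known as Howard's policy iteration, the Hoffman–Karp algorithm, and Bottom Antipodal. Björklund, Sandberg & Vorobyov (2002) found it very fast in experiments. Their Theorem 6.1 gave its first nontrivial lower bound, $\binom n2+1$ iterations.

Schurr & Szabó (2005) raised the lower bound to $\Omega(2^{n/2})$, the best published bound on CUPBFs that we know. Gerencsér, Hollanders, Delvenne & Jungers (2017) obtained $\Omega(1.4269^n)$ for *order-regular matrices*, a relaxation of APSA runs introduced by Hansen (2012). Exponential bounds with smaller bases hold for parity games (Friedmann 2009) and Markov decision processes (Fearnley 2010), and exponential behavior occurs even for deterministic processes (Zhong & Ye 2026). Randomized subexponential algorithms for CUPBFs exist (Gärtner 2002, Hansen & Zwick 2026). On the other hand, every algorithm that queries only edge orientations needs superpolynomially many queries (Baligács, Disser & Mosis 2026).

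The upper bound for the APSA is $O(2^n/n)$ (Mansour & Singh 1999), sharpened to $(2+o(1))2^n/n$ by Hollanders, Gerencsér, Delvenne & Jungers (2016). It comes from a short counting argument, and small cases suggested that the truth is exponentially smaller. Hansen and Zwick conjectured Fibonacci growth for order-regular matrices (Hansen 2012), and for $n=7$ the maximum is even below the conjectured value (Gerencsér et al. 2017).

We show that the counting argument gives the correct order of magnitude. For every sufficiently large $n$ there is a CUPBF on which the APSA makes at least $c_0 2^n/n$ steps, where $c_0>0$ is an absolute constant (Theorem 6.1). We deduce tight bounds for a random starting point and for the APSA combined with random sampling. We have not optimized $c_0$, and the result says nothing about the dimensions accessible to experiments.

We now outline the construction. As in the quadratic instances of Björklund et al. (2002), a vertex is described by the borders between its blocks of equal bits, and the improving directions lie next to these borders. In our instances the borders oscillate, while their positions slowly run through a code of density $\Omega(1/n)$. The code fixes the sum of the positions modulo $3n+1$, in the manner of Varshamov & Tenengolts (1965) and Graham & Sloane (1980).

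Passing from one codeword to the next requires control information. Reserving $\log n$ coordinates for it would already cost a factor $n$ in the length of the run. We therefore arrange that a change reaching up to coordinate $\delta$ happens only when about $\sqrt\delta$ initial coordinates are vacant, and we keep the control information there. Only a constant number of coordinates are reserved permanently.

Section 4 gives a linear condition under which a sequence of vertices is an APSA run. Section 5 constructs the sequence of codewords, and Section 6 verifies the condition.

## 2 Completely Unimodal Basics

We write the hypercube as $\mathcal H_n=\{-1,+1\}^n$. An interval such as $[1,h]$ denotes the set of integers in it; its endpoints may be real.

**Definition 2.1** *A* CUPBF *is an injective function $f:\mathcal H_n\to\mathbb R$ with exactly one local maximum on each face. The* improving set *of a vertex $v$ consists of the coordinates whose flip at $v$ increases $f$.*

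Suppose that a function has different values at neighboring vertices and one local maximum on each face. A small perturbation then makes it a CUPBF with the same improving sets. We use this without further comment.

The next two facts are needed only for upper bounds.

**Theorem 2.2 (Hammer et al. (1988))** *A CUPBF has exactly one local minimum on each face.* □

**Theorem 2.3 (Williamson Hoke (1988))** *For a CUPBF, each subset of $[1,n]$ is the improving set of exactly one vertex.* □

## 3 The Algorithm and Its Bounds

A *step* of the APSA flips all coordinates in the improving set of the current vertex. The algorithm stops when this set is empty. We recall the argument of Mansour & Singh (1999) and Hollanders et al. (2016) in a form that we use again later.

**Lemma 3.1** *If exactly $R$ vertices are better than the starting point, then for every $D>0$ the APSA makes at most $R/D+\sum_{d<D}\binom nd$ steps.*

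*Proof.* Consider a step from $v$ to $v'$ that flips $d$ coordinates. By Theorem 2.2, $v$ is the only local minimum of the face spanned by these coordinates. Descending from $v'$ within this face therefore leads to $v$, along a path of length at least $d$. So the step gains at least $d$ places in the order of values, and at most $R/D$ steps have $d\ge D$. Theorem 2.3 bounds the number of the other steps. □

Taking $D=n/2-\sqrt{n\ln n}$ and applying Hoeffding's inequality gives the known bound.

**Theorem 3.2 (Hollanders et al. (2016))** *The APSA makes at most $(2+o(1))2^n/n$ steps on any $n$-dimensional CUPBF.* □

The table compares the worst-case bounds for the APSA on CUPBFs.

| Source | Lower bound | Upper bound |
|---|---|---|
| Mansour & Singh (1999) | | $O(2^n/n)$ |
| Björklund et al. (2002) | $\Omega(n^2)$ | |
| Schurr & Szabó (2005) | $\Omega(2^{n/2})$ | |
| Hollanders et al. (2016) | | $(2+o(1))2^n/n$ |
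| Theorem 6.1 | $\Omega(2^n/n)$ | |

## 4 Generating CUPBFs from Certificates

We obtain CUPBFs by maximizing a concave function over the orthants
$$O_v=\{y\in\mathbb R^n: y(k)v(k)\ge0\text{ for all }k\},\qquad v\in\mathcal H_n .$$
The idea is close to Lawrence's (1983) study of the orthants met by a convex set. See Chalopin, Chepoi, Moran & Warmuth (2018) for the link with unique sink orientations, and Gärtner & Schurr (2006) for a different use of convex programs.

**Lemma 4.1** *Let $G:\mathbb R^n\to\mathbb R$ be smooth, with $G(y)+|y|^2$ concave. For almost every $z\in\mathbb R^n$, the function*
$$f(v)=\max_{y\in O_v}\big(G(y)+\langle z,y\rangle\big)$$
*has different values at neighboring vertices and exactly one local maximum on each face.*

*Proof.* The function $F(y)=G(y)+\langle z,y\rangle$ is strictly concave and tends to $-\infty$ at infinity. So it has a unique maximizer on every nonempty closed convex set.

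Call $z$ *bad* if there are a point $y$, with support $J$, and a coordinate $k\notin J$ such that $\partial_jF(y)=0$ for all $j\in J\cup\{k\}$. For fixed $J$ and $k$, this places the restriction of $z$ to $J\cup\{k\}$ in the image of a smooth map $\mathbb R^J\to\mathbb R^{J\cup\{k\}}$. Hence the bad vectors form a null set. Suppose $z$ is not bad.

Let $v$ be a vertex of a face $\Phi$ with no strictly better neighbor in $\Phi$, and let $y$ maximize $F$ on $O_v$. Then $\partial_jF(y)=0$ on the support of $y$. Suppose that $y(k)=0$ for a free coordinate $k$ of $\Phi$. Then $\partial_kF(y)\ne0$, so a small change of $y(k)$ increases $F$. The new point lies in $O_v$ or in the orthant of a neighbor of $v$ in $\Phi$, and both are impossible.

Thus all free coordinates of $y$ are nonzero. The union of the orthants of $\Phi$ is convex and coincides with $O_v$ near $y$. Hence $y$ is the unique maximizer of $F$ on this union, and its signs determine $v$. So $v$ is unique. Applied to edges, this also excludes ties between neighbors. □

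**Definition 4.2** *Let $v_0,\dots,v_L\in\mathcal H_n$, and let $S_i\neq\emptyset$ be the set of coordinates in which $v_i$ and $v_{i+1}$ differ. A* certificate *for this sequence consists of vectors $g_i,u_i\in\mathbb R^n$, $0\le i<L$, such that:*

- (C1) *$g_i$ vanishes outside $S_i$, and $g_i\in O_{v_{i+1}}$;*
- (C2) *$u_i$ vanishes on $S_i$, and $u_i\in O_{v_i}$;*
- (C3) *$\langle g_i,u_j\rangle>0$ whenever $i<j$.*

**Theorem 4.3** *If $v_0,\dots,v_L$ has a certificate, then there is a CUPBF on which the APSA, started at $v_0$, visits $v_1,\dots,v_L$ in its first $L$ steps.*

*Proof.* The inequalities (C3) are strict. After a small perturbation we may thus assume that $g_i$ is nonzero throughout $S_i$, and that $u_i$ is nonzero everywhere outside $S_i$.

We adapt Afriat's (1967) construction of a concave utility function. Put
$$\varphi_i(y)=c_i+\alpha_i\langle g_i,y\rangle-|y-u_i|^2,$$
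so that $\varphi_i(u_i)=c_i$. Choose the constants in the order $i=L-1,\dots,0$. First take $c_i<\varphi_j(u_i)$ for all $j>i$. Then, using (C3), take $\alpha_i>0$ so large that $\varphi_i(u_j)>c_j$ for all $j>i$. As a result, $G_0=\min_j\varphi_j$ coincides with $\varphi_i$ near $u_i$, for every $i$.

Let $f_0(v)=\max_{O_v}G_0$. If $v$ agrees with $v_i$ on $S_i$, then $\langle g_i,y\rangle\le0$ on $O_v$, and so $G_0(y)\le c_i-|y-u_i|^2$ there. Hence $f_0(v_i)=c_i$. Flipping a coordinate outside $S_i$ gives a smaller value, because the new orthant does not contain $u_i$.

Now let $k\in S_i$, and move $u_i$ by a small $\tau>0$ along coordinate $k$, in the direction $v_{i+1}(k)$. The resulting point lies in the orthant of the corresponding neighbor of $v_i$. Its value is $c_i+\alpha_i|g_i(k)|\tau-\tau^2>c_i$. So the improving set of $v_i$ under $f_0$ is $S_i$, and all comparisons with neighbors are strict.

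Finally, let $G=-\gamma^{-1}\ln\sum_i e^{-\gamma\varphi_i}$. Each $\varphi_i(y)+|y|^2$ is affine, so $G$ satisfies the hypothesis of Lemma 4.1. Also $|G-G_0|\le\gamma^{-1}\ln L$, and $G_0$ decreases quadratically at infinity. Hence the function $f$ of Lemma 4.1 tends to $f_0$ as $\gamma\to\infty$ and $z\to0$. For large $\gamma$ and almost every small $z$, it gives a CUPBF in which each $v_i$, $i<L$, has improving set $S_i$. □

## 5 Words and Schedules

### 5.1 Words

A *word* is a set $s\subseteq[1,n]$. Its *type* is the pair $(|s|,\Sigma(s))$, where $\Sigma(s)$ is the sum of its elements. We write $s_{>k}=s\cap(k,n]$ and $s_{\le k}=s\cap[1,k]$.

Words are ordered lexicographically from the top: $s\succ s'$ if $s\ne s'$ and $\max(s\triangle s')\in s$. Note that $s\succeq s'$ implies $s_{>k}\succeq s'_{>k}$.

Each word defines two vertices,
$$s^\uparrow(k)=(-1)^{|s_{\le k-1}|},\qquad s^\downarrow(k)=(-1)^{|s_{\le k}|}.$$
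They differ exactly on $s$, and both equal $+1$ below $\min s$.

An *exchange with parameters $p,q$* takes $s$ to
$$s'=(s\setminus\{p-1,q\})\cup\{p,q-1\},$$
where $p-1,q$ are distinct elements of $s$, and $p,q-1$ are distinct elements of $[1,n]\setminus s$. It preserves the type. The sizes of $s_{\le k}$ and $s'_{\le k}$ differ by one for $k\in\{p-1,q-1\}$ and are equal otherwise. Consequently,
$$s^\uparrow\text{ and }(s')^\downarrow\text{ differ exactly on }(s'\setminus\{p\})\cup\{q\}. \tag{1}$$

**Lemma 5.1** *Let $A\succ B$ have the same type, and let $\delta=\max(A\triangle B)$. Suppose both words avoid $[1,h+1]$, where $h\ge0$. Then $A$ can be turned into $B$ by at most $\delta^2$ exchanges with the following properties.*

1. *All words along the way avoid $[1,h]$ and agree with $A$ above $\delta$, and every exchange has $q\le\delta$.*
2. *If an exchange with parameters $p,q$ produces $s$, then either $s_{>p}\succ B_{>p}$, or $s=B$ and $p=\min B$.*

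*Proof.* Write the words as increasing sequences $(a_i)$ and $(b_i)$, and let $m$ be the largest index with $a_m\ne b_m$. Then $a_m=\delta>b_m$, and $m\ge2$ because the sums agree. Obtain $B^*=(b_i^*)$ from $B$ by decreasing $b_1$ by one and increasing $b_m$ by one. This is an increasing sequence of the same type.

Start at $A$. While the current sequence $(c_i)$ differs from $B^*$, do the following two changes together:

- increase $c_i$ by one, for the largest $i$ with $c_i<b_i^*$;
- decrease $c_j$ by one, for the smallest $j$ with $c_j>b_j^*$.

Both indices exist because the sums agree. We have $c_i+1\le b^*_i<b^*_{i+1}\le c_{i+1}$ and $c_{j-1}\le b^*_{j-1}<b_j^*\le c_j-1$, whenever these terms exist. If $j=i+1$, we also have $c_i+1\le b_i^*<b_j^*\le c_j-1$. So the operation is an exchange and keeps the sequence increasing.

Every entry moves monotonically from $a_i$ to $b_i^*$, and entries with index above $m$ do not move. Thus $B^*$ is reached after at most $\delta^2/2$ exchanges. Throughout, $c_m>b_m$, and only entries with index below $m$ increase. Hence each word $s$ produced has $\max(s\triangle B)=c_m>p$, which gives $s_{>p}\succ B_{>p}$.

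One more exchange takes $B^*$ to $B$, and it has $p=\min B$. Property 1 follows from the monotone movement of the entries. □

### 5.2 Comparing Words by Interpolation

**Definition 5.2** *Let $p\in s$. The pair $(s,p)$* beats *a word $s'$ if one of the following holds:*

- (a) *$|s'|\le|s|-4$;*
- (b) *$|s'|=|s|$ and $\Sigma(s')>\Sigma(s)+3n$;*
- (c) *$s$ and $s'$ have the same type, and $s_{>p}\succ s'_{>p}$.*

**Lemma 5.3** *There are vectors $\pi_s,g^\uparrow_{s,p},g^\downarrow_{s,p}\in\mathbb R^n$, for all words $s$ and all $p\in s$, such that:*

1. *$\pi_s$ vanishes on $s$ and lies in $O_{s^\downarrow}$;*
2. *$g^\uparrow_{s,p}$ vanishes outside $s$ and lies in $O_{s^\uparrow}$;*
3. *$g^\downarrow_{s,p}$ vanishes outside $s\setminus\{p\}$ and lies in $O_{s^\downarrow}$;*
4. *if $(s,p)$ beats $s'$, then $\langle g^\uparrow_{s,p},\pi_{s'}\rangle>0$ and $\langle g^\downarrow_{s,p},\pi_{s'}\rangle>0$.*

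*Proof.* For a large real $T$, put
$$P_s(x)=\prod_{a\in s}(1-xT^{-a}),\qquad \pi_s(k)=P_s(T^k).$$
This gives property 1. Define
$$\ell_s(k)=\prod_{a\in s\setminus\{k\}}(1-T^{k-a})^{-1}\quad\text{for }k\in s,$$
and $\ell_s(k)=0$ otherwise. For $k\in s$ the sign of $\ell_s(k)$ is $s^\uparrow(k)=-s^\downarrow(k)$.

Let $w(x)=(x-1)(x-T^p)^2=x^3+w_2x^2+w_1x+w_0$, and set
$$g^\downarrow_{s,p}(k)=-w(T^k)\,\ell_s(k),\qquad g^\uparrow_{s,p}=g^\downarrow_{s,p}+T^{3n}\ell_s .$$
Properties 2 and 3 hold because $0\le w(T^k)\le T^{3n}$ and $w(T^p)=0$.

For property 4 it suffices to show that $\langle\ell_s,\pi_{s'}\rangle\ge0$ and $\langle g^\downarrow_{s,p},\pi_{s'}\rangle>0$. The numbers $\ell_s(k)$, $k\in s$, are the values at $0$ of the Lagrange basis polynomials for the nodes $T^k$, $k\in s$. So if a polynomial $R$ has quotient $Q$ on division by $P_s$, then
$$\sum_{k\in s}\ell_s(k)R(T^k)=R(0)-Q(0). \tag{2}$$
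We apply this to $R=P_{s'}$ and to $R=wP_{s'}$.

In case (a) both quotients vanish. The two inner products are $1$ and $-w_0=T^{2p}$.

In cases (b) and (c), let $\Delta=\Sigma(s')-\Sigma(s)\ge0$ and $c=\max(s\triangle s')$. Expand at infinity:
$$\frac{P_{s'}(x)}{P_s(x)}=T^{-\Delta}\,\frac{\prod_{a\in s'\setminus s}(1-T^a/x)}{\prod_{a\in s\setminus s'}(1-T^a/x)}=T^{-\Delta}\sum_{m\ge0}\eta_mx^{-m}.$$
Here $\eta_0=1$, and $\eta_m$ is a polynomial in $T$ of degree at most $mc$. If $c\in s$, then $\eta_m$ is monic of degree exactly $mc$. By (2),
$$\langle\ell_s,\pi_{s'}\rangle=1-T^{-\Delta}\ge0,$$
$$\langle g^\downarrow_{s,p},\pi_{s'}\rangle=T^{2p}+T^{-\Delta}(w_0+w_1\eta_1+w_2\eta_2+\eta_3).$$
As polynomials in $T$, the coefficients $w_0,w_1,w_2$ have degrees $2p,2p,p$.

In case (b) the bracket has degree at most $3n<\Delta$, so $T^{2p}$ dominates. In case (c) we have $\Delta=0$, $c\in s$ and $c>p$, so the whole expression is monic of degree $3c$. In both cases it is positive for large $T$. There are finitely many triples $(s,p,s')$, so one $T$ serves for all. □

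### 5.3 A Dense List of Words

From now on let $K=4000$ and $n>K^2$. Put
$$\rho_1(\delta)=\max(K,\delta^{1/2}),\quad \rho_2(\delta)=\max(K,\delta^{1/4}),\quad \rho_3(\delta)=\max(K,\delta^{1/8}).$$
These functions are nondecreasing. They satisfy $\rho_{i+1}=\rho_i\circ\rho_1$, and $\rho_3\le\rho_2\le\rho_1$.

The *list* of a family of words orders them by decreasing size, then by increasing sum, and within each type by decreasing $\succ$. The *depth* of two consecutive words $A,B$ in the list is $\max(A\triangle B)$ if they have the same type, and $n$ otherwise.

**Lemma 5.4** *There is a family $\mathcal A$ of at least $2^{n-K-6}/n$ nonempty words such that:*

1. *all sizes are congruent modulo $4$, and all sums are congruent modulo $3n+1$;*
2. *two consecutive words of depth $\delta$ in the list of $\mathcal A$ both avoid $[1,\rho_1(\delta)+1]$.*

*Proof.* A *scale* is a number $\kappa=2^iK^2\le n$, where $i\ge0$. Put $I_\kappa=(0.99\kappa,\kappa]$ and $J_\kappa=(0.01\kappa,0.99\kappa]$. Call a word $s$ *regular* if it avoids $[1,K+1]$ and, for every scale $\kappa$,
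$$\Big||s_{\le\kappa}|-\frac\kappa2\Big|\le\frac\kappa{100},\qquad \Big|\Sigma(s_{\le\kappa})-\frac{\kappa^2}4\Big|\le\frac{\kappa^2}{100},\qquad \emptyset\ne s\cap I_\kappa\ne I_\kappa .$$

*Counting.* Choose $s$ uniformly among the words avoiding $[1,K+1]$. The means of $|s_{\le\kappa}|$ and $\Sigma(s_{\le\kappa})$ are within $\kappa/200$ of $\kappa/2$ and within $\kappa^2/200$ of $\kappa^2/4$, respectively. Their variances are at most $\kappa/4$ and $\kappa^3/4$. By Chebyshev's inequality, each of the first two conditions fails with probability at most $10^4/\kappa$. The third fails with probability $2^{1-\kappa/100}\le1/\kappa$.

Summing over the scales gives less than $1/2$, so there are at least $2^{n-K-2}$ regular words. There are $4(3n+1)\le16n$ pairs of residues for the size and the sum. Let $\mathcal R$ consist of the regular words with the most frequent pair. Then $|\mathcal R|\ge2^{n-K-6}/n$.

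*Sentinels.* For $s\in\mathcal R$ and a scale $\kappa$, we form two words by replacing $s_{\le\kappa}$ with a set of the same size and sum. In the *lower $\kappa$-sentinel* this set is a subset of $J_\kappa$. In the *upper $\kappa$-sentinel* it is the union of $I_\kappa$ and a subset of $J_\kappa$.

Both exist. In either case we need a subset of $J_\kappa$ with prescribed size $m\in[0.48\kappa,0.51\kappa]$ and prescribed sum within $0.02\kappa^2$ of $\kappa^2/4$. The sums of the $m$-subsets of $J_\kappa$ fill an interval of integers. Its center $m(\kappa+1)/2$ is within $0.01\kappa^2$ of $\kappa^2/4$, and its radius is $m(0.98\kappa-m)/2>0.11\kappa^2$.

Let $\mathcal A$ consist of $\mathcal R$ and the chosen sentinels. Property 1 holds, and all words of $\mathcal A$ are nonempty and avoid $[1,K+1]$.

*Claim.* Let $A\in\mathcal A$ and let $\kappa$ be a scale. Either $A$ avoids $[1,\kappa/100]$, or $\mathcal A$ contains words $A^+\succ A\succ A^-$ of the same type as $A$ that agree with $A$ above $\kappa$.

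Indeed, a sentinel of scale at least $\kappa$ avoids $[1,\kappa/100]$. Any other $A$ has the type of some $s\in\mathcal R$ and agrees with $s$ above $\kappa/2$. Then $A\cap I_\kappa$ is neither empty nor all of $I_\kappa$, so the two $\kappa$-sentinels of $s$ serve as $A^+$ and $A^-$.

*Property 2.* Let $A,B$ be consecutive, of depth $\delta$. If $\delta\le K^2$, then $\rho_1(\delta)=K$ and we are done. Otherwise let $\kappa$ be the largest scale below $\delta$, so that $\kappa\ge\delta/2$.

A word $A^-$ as in the claim would lie strictly between $A$ and $B$ in the list. If $A$ and $B$ have the same type, this is because $A^-$ agrees with $A$ at all positions from $\delta$ upwards. If not, it is because $A^-$ has the type of $A$. The same applies to a word $B^+$. Hence both $A$ and $B$ avoid $[1,\kappa/100]$, and $\kappa/100\ge\delta/200\ge\rho_1(\delta)+1$. □

### 5.4 The Schedule

Go through the list of $\mathcal A$. Connect consecutive words of the same type and depth $\delta$ by the exchanges of Lemma 5.1, with $h=\rho_1(\delta)$. Connect consecutive words of different types by a single move, called a *leap*. The moves connecting two consecutive words form a *transition*.

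The result is a sequence $s_0,s_1,\dots,s_N$ with $N\ge|\mathcal A|-1$. *Move $t$* takes $s_{t-1}$ to $s_t$, and its depth $\delta_t$ is that of its transition. If it is an exchange, its parameters are denoted by $p_t,q_t$.

The *label* of an exchange is $(\delta_t,q_t,\iota_t)$, where $\iota_t\le\delta_t^2$ is its position within its transition. Every leap receives a label of its own.

**Lemma 5.5** *The schedule has the following properties.*

- (S1) *The words $s_{t-1}$ and $s_t$ avoid $[1,\rho_1(\delta_t)]$.*
- (S2) *If $|t-t'|\le1$, then $\rho_1(\delta_t)<\delta_{t'}$.*
- (S3) *Let move $t$ be an exchange and let $t'>t$. If $\delta_{t'}\le\rho_1(\delta_t)$, or if moves $t$ and $t'$ have the same label, then $(s_t,p_t)$ beats both $s_{t'-1}$ and $s_{t'}$.*

*Proof.* (S1) holds by construction.

Both words of move $t'$ meet $[1,\delta_{t'}]$. For an exchange they contain $q_{t'}$ and $q_{t'}-1$, respectively, and for a leap they are nonempty. If $|t-t'|\le1$, one of them is also a word of move $t$. So (S1) implies (S2).

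In (S3), move $t'$ is an exchange, since it has depth less than $n$ or the label of an exchange. It belongs to a later transition than move $t$, since it has a smaller depth or the same position $\iota$.

Let $s'$ be $s_{t'-1}$ or $s_{t'}$. If its type differs from that of $s_t$, then case (a) or (b) of Definition 5.2 holds, by the order of the list and Lemma 5.4(1).

Suppose the types agree. Let $B$ be the last word of the transition containing move $t$, and let $A'$ be the first word of the transition containing move $t'$. Then $B\succeq A'$. Put $\delta'=\delta_{t'}$. We have $\delta'\in A'$. On the other hand $\delta'\notin B$: either $\delta'\le\rho_1(\delta_t)$, or $\delta'=\delta_t$ is the highest element removed by the transition ending in $B$. It follows that
$$B_{>\delta'}\succ A'_{>\delta'}=s'_{>\delta'},$$
and so $B\succ s'$.

Write $p=p_t$ and use Lemma 5.1(2). If $(s_t)_{>p}\succ B_{>p}$, then case (c) holds because $B_{>p}\succeq s'_{>p}$. Otherwise $s_t=B$ and $p=\min B$. Then $B_{>p}=s'_{>p}$ would force $B=s'$, as the remaining element is determined by the type. Hence $B_{>p}\succ s'_{>p}$, and case (c) holds again. □

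Labels will be written into the vacant low coordinates of the cube.

**Lemma 5.6** *One can assign to each label $\lambda$ of depth $\delta$ a set $X(\lambda)$ of odd numbers and a set $Y(\lambda)$ of even numbers, both nonempty subsets of $[1,\rho_3(\delta)]$, such that:*

1. *each of $X(\lambda)\subseteq X(\lambda')$ and $Y(\lambda)\subseteq Y(\lambda')$ implies $\lambda=\lambda'$;*
2. *each of $1\in X(\lambda)$ and $2\in Y(\lambda)$ holds exactly for the labels of leaps.*

*Proof.* Number the labels of exchanges in order of increasing depth, and number the leaps separately. A label of depth $\delta$ gets a number at most $\delta^4$. For leaps this is because there are at most $n^4$ types.

Encode the label by a bit string $c_1\dots c_l$. The first bit is $1$ exactly for leaps. It is followed by the binary digits of the number, each written twice, and then by $01$. This code is prefix-free, and $l\le8\log_2\delta+5$. Put
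$$X(\lambda)=\{4i-1-2c_i:1\le i\le l\},\qquad Y(\lambda)=\{4i-2c_i:1\le i\le l\}.$$
Two different codewords differ at a position present in both, which gives property 1. Property 2 is immediate. Finally, with $y=\rho_3(\delta)\ge4000$ we have $4l\le256\log_2y+20\le y$. □

## 6 APSA-Extremal Instances

**Theorem 6.1** *Let $K=4000$ and $c_0=2^{-K-6}$. For every $n>K^2$ there are an $n$-dimensional CUPBF and a starting point from which the APSA makes at least $c_02^n/n$ steps. Hence the worst-case number of steps of the APSA on CUPBFs is $\Theta(2^n/n)$.*

*Proof.* We turn each move of the schedule into two steps and construct a certificate for the resulting sequence.

*The sequence.* Let $X_t,Y_t$ be the sets assigned to the label of move $t$. We call them *markers*, and put $X_{N+1}=\emptyset$. Define

- $v_{2t}$ as $s_t^\uparrow$ with the coordinates in $X_{t+1}$ negated, for $0\le t\le N$;
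- $v_{2t-1}$ as $s_t^\downarrow$ with the coordinates in $Y_t$ negated, for $1\le t\le N$.

Move $t$ gives the *down step* $D_t$ from $v_{2t-2}$ to $v_{2t-1}$, and the *up step* $U_t$ from $v_{2t-1}$ to $v_{2t}$.

The *zone* of move $t$ is $Z_t=[1,\rho_2(\delta_t)]$. It contains $X_t$ and $Y_t$. It also contains $X_{t+1}$, since (S2) gives $\rho_3(\delta_{t+1})\le\rho_2(\delta_t)$. By (S1), the vertices $s_{t-1}^\uparrow$, $s_t^\downarrow$ and $s_t^\uparrow$ equal $+1$ on $Z_t$. Together with (1), this shows that the steps act as follows.

| Step | Flipped to $+1$ in $Z_t$ | Flipped to $-1$ in $Z_t$ | Flipped outside $Z_t$ |
|---|---|---|---|
| $D_t$ | $X_t$ | $Y_t$ | $(s_t\setminus\{p_t\})\cup\{q_t\}$, if move $t$ is an exchange |
| $U_t$ | $Y_t$ | $X_{t+1}$ | $s_t$ |

All other coordinates of $Z_t$ stay at $+1$. We say that $D_t$ *erases* $X_t$ and that $U_t$ *erases* $Y_t$.

*The certificate.* Let $\varepsilon>0$ be small and $H$ large. Consider a step of move $t$ that erases the marker $E$, and let $\mathbf 1_E$ be the indicator vector of $E$. Its first vector is
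$$g=g^0+\varepsilon\mathbf 1_E .$$
If move $t$ is an exchange, then $g^0=g^\downarrow_{s_t,p_t}$ for $D_t$ and $g^0=g^\uparrow_{s_t,p_t}$ for $U_t$. If move $t$ is a leap, then $g^0=0$.

Its second vector $u$ is defined on $Z_t$ by $u(k)=0$ if the step flips $k$, and $u(k)=H^{n+1-k}$ otherwise. Outside $Z_t$, the vector $u$ equals

- $\pi_{s_t}$, for the step $U_t$;
- $\pi_{s_t}$ with coordinate $q_t$ set to zero, for the step $D_t$ of an exchange;
- zero, for the step $D_t$ of a leap.

Conditions (C1) and (C2) follow from the table and Lemma 5.3.

For (C3), take an earlier step, belonging to move $t$, with erased marker $E$ and vector $g=g^0+\varepsilon\mathbf 1_E$. Take a later step, belonging to move $t'\ge t$, with vector $u'$. We show that $\langle g,u'\rangle>0$.

*Case 1: some $e\in E\cap Z_{t'}$ is not flipped by the later step.* Coordinate $e$ contributes $\varepsilon H^{n+1-e}$. The support of $g^0$ lies above $Z_t$, and hence above $e$. So the coordinates below $e$ contribute only through $E\cap Z_{t'}$, and their contribution is nonnegative. The coordinates above $e$ contribute $O(H^{n-e})$. For any fixed $\varepsilon$, the sum is positive when $H$ is large.

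*Case 2: the later step flips all of $E\cap Z_{t'}$.* We claim that
$$\text{move $t$ is an exchange,}\quad (s_t,p_t)\text{ beats }s_{t'},\quad\text{and}\quad u'=\pi_{s_{t'}}\text{ on }s_t. \tag{3}$$

Suppose first that $E\not\subseteq Z_{t'}$. Then $\rho_3(\delta_t)>\rho_2(\delta_{t'})$, so by monotonicity
$$\delta_{t'}<\rho_1(\delta_t). \tag{4}$$
In particular $t'>t$, and move $t'$ is an exchange.

If move $t$ were a leap, then $E$ would contain $1$ or $2$. Both lie in $Z_{t'}$, so the later step would flip one of them. By Lemma 5.6(2), move $t'+1$ would then be a leap. Now (S2) would give $\delta_{t'}>\rho_1(n)=\rho_1(\delta_t)$, contradicting (4).

So move $t$ is an exchange, and $(s_t,p_t)$ beats $s_{t'}$ by (S3). By (S1) and (4), the word $s_t$ avoids $[1,\delta_{t'}]$. This interval contains $Z_{t'}$ and $q_{t'}$, so $u'=\pi_{s_{t'}}$ on $s_t$. Thus (3) holds.

Suppose next that $E\subseteq Z_{t'}$. By parity, $E$ is contained in one of the two markers flipped by the later step. By Lemma 5.6(1), that marker belongs to a move $t''$ with the same label as move $t$. There are three possibilities:

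- the steps are $D_t$ and $D_{t'}$, with $t''=t'$;
- the steps are $U_t$ and one of $D_{t'},U_{t'}$, with $t''=t'$;
- the steps are $D_t$ and $U_{t'}$, with $t''=t'+1$.

In each of them $t''>t$. Labels of leaps are not repeated, so moves $t$ and $t''$ are exchanges. Since $s_{t'}$ is $s_{t''-1}$ or $s_{t''}$, it is beaten by $(s_t,p_t)$, again by (S3).

By (S2), $\rho_2(\delta_{t'})\le\rho_1(\delta_{t''})=\rho_1(\delta_t)$, so $s_t$ avoids $Z_{t'}$. If the later step is $U_{t'}$, this already gives $u'=\pi_{s_{t'}}$ on $s_t$. If it is $D_{t'}$, then $t''=t'$, and equality of the labels gives $q_{t'}=q_t\notin s_t$. Thus (3) holds here too.

By (3) and Lemma 5.3(4), in Case 2 we have
$$\langle g^0,u'\rangle=\langle g^0,\pi_{s_{t'}}\rangle>0,$$
and this number depends on neither $\varepsilon$ nor $H$. The number $\langle\mathbf 1_E,u'\rangle$ does not depend on $H$ either, because $u'$ vanishes on $E\cap Z_{t'}$.

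We may therefore first choose $\varepsilon$ small enough for all pairs in Case 2, and then $H$ large enough for all pairs in Case 1. This proves (C3).

Theorem 4.3 now gives a CUPBF on which the APSA makes at least
$$2N\ge2(|\mathcal A|-1)\ge|\mathcal A|\ge c_02^n/n$$
steps. The matching upper bound is Theorem 3.2. □

### 6.1 Further Bounds

The quadratic bound of Björklund et al. (2002) also holds on average over the starting points. The same is true of ours. We use the standard device of placing a hard instance in a face into which all boundary edges point; see Schurr & Szabó (2004).

**Corollary 6.2** *Let $d\ge1$ and $n-d>K^2$. There is an $n$-dimensional CUPBF on which the APSA makes at least $c_02^{n-d}/n$ steps from all but a $2^{-d}$ fraction of the starting points.*

*Proof.* Let $f$ and $v_0$ be given by Theorem 6.1 in dimension $n-d$, with $f>0$. Write $\mathbf 1$ for the all-ones vertex of $\mathcal H_d$, and $\operatorname{dist}$ for Hamming distance. On $\mathcal H_{n-d}\times\mathcal H_d$ define
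$$f'(x,y)=\begin{cases}f(x),&y=\mathbf 1,\\ -n\operatorname{dist}(y,\mathbf 1)-\operatorname{dist}(x,v_0),&y\ne\mathbf 1.\end{cases}$$
Every edge in a $y$-direction improves towards $\mathbf 1$. So on any face the $y$-part of a local maximum is determined, and then its $x$-part is unique. Thus $f'$ gives a CUPBF.

From any $(x,y)$ with $y\ne\mathbf 1$, the APSA jumps to $(v_0,\mathbf 1)$ and then follows its run on $f$. □

In the APSA with *random sampling*, one draws $m$ independent uniform vertices and starts from the best of them. The case $m=1$ is the average over all starting points.

**Corollary 6.3** *For $1\le m\le2^{n/2}$, the maximum over all $n$-dimensional CUPBFs of the expected number of steps after $m$ samples is $\Theta(2^n/(mn))$, with absolute constants. If samples and steps are both counted, the best choice of $m$ gives a worst-case expected cost of $\Theta(2^{n/2}/\sqrt n)$.*

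*Proof.* Let $n$ be large, and apply Corollary 6.2 with $d=\lceil\log_2m\rceil+1$. With probability at least $1/2$, no sample is an exceptional starting point. So the expected number of steps is at least $c_02^n/(8mn)$.

Conversely, on any CUPBF the expected number of vertices better than all samples is
$$\sum_{i=1}^{2^n}(1-i2^{-n})^m\le 2^n/m .$$
Lemma 3.1 with $D=n/10$ bounds the expected number of steps by $10\cdot2^n/(mn)+2^{0.47n}$. This is $O(2^n/(mn))$ in the stated range.

For the last assertion, minimize $m+2^n/(mn)$. Values $m>2^{n/2}$ already cost more in samples alone. □

For comparison, Björklund et al. (2002, Theorem 3.4) report an $O(2^{0.46n})$ bound for random sampling combined with switching a random subset of the improving directions. In the worst case, the APSA with sampling is therefore exponentially slower, whatever the sample size.

Finally, a binary matrix $M$ is *order-regular* if its last two rows differ and, for all rows $i<j$, some column $k$ has
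$$M_{i,k}\ne M_{i+1,k}=M_{j,k}=M_{j+1,k}.$$
Here the last row is regarded as its own successor (Hansen 2012).

**Corollary 6.4** *There are order-regular matrices with $n$ columns and $\Omega(2^n/n)$ rows.*

*Proof.* Take the rows $v_0,\dots,v_{2N-1}$ from the proof of Theorem 6.1. For $i<j$, condition (C3) gives a coordinate $k$ with $g_i(k)u_j(k)>0$. By (C1) and (C2), this column has the required pattern. □

In particular, the Fibonacci numbers are exponentially too small to bound the number of rows. The gap between $c_0$ and the constant $2$ of Theorem 3.2 remains open. We also do not know whether order $2^n/n$ is attained by games or Markov decision processes with $n$ binary choices.
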